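# Efficiency of matching at the nearest-neighbor scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching estimators lose precision because they reuse controls unevenly, and the usual cure is to match over longer distances. This paper asks how much of that loss is forced by keeping the matches close. We work under the exponential tail condition of Meng, Smith and Miratrix (2025), which confines matches to balls holding about $M$ observations. Among all procedures that satisfy it, we find the order of the least excess variance over the semiparametric efficiency bound.

We obtain three results. First, with $k$ continuous covariates, the least excess is of order $M^{-2}$ for $k=1$ and $e^{-\Theta(M)}$ for $k=2$. For $k\ge3$ it is zero once $M$ exceeds a constant, and an efficient procedure needs at most $n$ matched pairs among $n$ units. By contrast, every procedure that weights the treated units one at a time loses at least order $1/M$. Second, if each matched set must balance all polynomials of degree less than $p$, using bounded signed weights, efficiency is attainable exactly when $k>2p$. We give matching upper and lower rates in all other dimensions. Third, keeping the usual $M$ nearest neighbors and choosing their weights to maximize the effective sample size reduces the excess to $e^{-\Theta(M)}$ when $k\ge3$.

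## 1 Introduction

Matching estimates a treatment effect by comparing each treated unit with a few similar controls. Abadie and Imbens (2006) showed that this locality has a price: with a fixed number $M$ of nearest neighbors, the variance exceeds the efficiency bound of Hahn (1998). Chen and Han (2024) computed the limiting variance in every dimension. Efficiency is recovered when the neighborhoods contain more and more units, either through a diverging $M$ (Lin, Ding and Han, 2023) or through a wide caliper (Kormos, van der Pas and van der Vaart, 2023).

Meng, Smith and Miratrix (2025) study matching without committing to an algorithm. They allow any matched sets and weights for which $n_C^{1/k}$ times the matching radius has a tail of the form $C_1\exp(-C_2u^k)$, where $n_C$ is the number of controls. They summarize the cost of control reuse by an effective sample size (ESS). Their condition defines a whole class of procedures, all with the distance scale of fixed-$M$ matching. It is then natural to ask how large the ESS can be within this class, and whether the class contains an efficient procedure.

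The answer depends on the dimension. The paper contributes the following.

- **The Radius–Variance Frontier.** Suppose matches lie in balls holding about $M$ observations, and each matched set balances polynomials of degree less than $p$. Ordinary matching is the case $p=1$. For large $M$, Theorems 1 and 2 give the least limiting excess variance:

  | $k<2p$ | $k=2p$ | $k>2p$ |
  |---|---|---|
  | $\Theta\big(M^{-2p/(2p-k)}\big)$ | $e^{-\Theta(M)}$ | $0$ |

  The lower bounds hold even for procedures that know the distribution. With $p=2$, they show that exactly fitting local synthetic controls cannot be efficient at this scale in four or fewer dimensions.

- **An Efficient Procedure with Close Matches.** The upper bounds come from one explicit construction. For $k\ge3$ it attains the efficiency bound with nonnegative weights, radii of order $n^{-1/k}$, and a bounded average number of matches. It coordinates the treated units, and Proposition 2 shows that coordination is necessary to beat the rate $1/M$.

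- **Reweighting the Usual Matched Sets.** Much of the gain is available from one quadratic program on the ordinary nearest-neighbor sets (Theorem 3).

The threshold between two and three dimensions is known from the theory of random matchings (Ajtai, Komlós and Tusnády, 1984; Holroyd, Pemantle, Peres and Schramm, 2009). Section 4.4 explains what we take from that literature.

## 2 Problem Setup

### 2.1 Model

We observe $n$ independent copies $(X_i,Z_i,Y_i)$ of a covariate vector, a binary treatment and an outcome $Y=Y(Z)$. Write $Y(z)=f_z(X)+\epsilon_z$, where $\mathbb E[\epsilon_z\mid X]=0$ and $\operatorname{Var}(\epsilon_z\mid X)=\sigma_z^2(X)$. The propensity score is $e(x)$, and its odds are $\omega(x)=e(x)/(1-e(x))$. The treated and control index sets are $\mathcal T$ and $\mathcal C$, with sizes $n_T$ and $n_C$.

**Assumption 1 (Design).** $X$ has a density on $[0,1]^k$ with values in $[\eta,1/\eta]$. The score $e$ takes values in $[\eta,1-\eta]$ and is Hölder continuous with some positive exponent.

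**Assumption 2 (Outcomes).** $(Y(0),Y(1))$ is independent of $Z$ given $X$. The functions $f_z$ are bounded, the functions $\sigma_z^2$ are continuous and positive, and $\sup_x\mathbb E[|\epsilon_z|^{2+\delta}\mid X=x]<\infty$ for some $\delta\in(0,2]$.

Both assumptions hold throughout. In particular, the two groups grow at the same rate.

### 2.2 Estimand and the Estimator

Let $\tau(x)=f_1(x)-f_0(x)$. The target is $\tau=\mathbb E[\tau(X)\mid Z=1]$. A *matching procedure* assigns real weights $w_{jt}$, for $j\in\mathcal C$ and $t\in\mathcal T$, using only covariates and treatments. It gives the estimator

$$\hat\tau=\frac1{n_T}\sum_{t\in\mathcal T}\Big(Y_t-\sum_{j\in\mathcal C}w_{jt}Y_j\Big).$$

The matched set of $t$ is $\mathcal C_t=\{j:w_{jt}\ne0\}$. Its radius is $r_t=\max_{j\in\mathcal C_t}\|X_t-X_j\|$, or zero if the set is empty. The total weight of control $j$ is $w_j=\sum_tw_{jt}$, and $\mathrm{ESS}=(\sum_jw_j)^2/\sum_jw_j^2$.

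Fix an integer $p\ge1$, and let $\mathcal P$ be the space of polynomials of degree less than $p$. A treated unit is *balanced* if $\sum_jw_{jt}q(X_j)=q(X_t)$ for all $q\in\mathcal P$.

**Definition 1 (Close matching).** Let $\Lambda,M\ge1$. A procedure belongs to $\mathcal W(p,\Lambda,M)$ if the expected number of unbalanced treated units is $o(n)$ and, for all large $n$,

$$\max_t\sum_j|w_{jt}|\le\Lambda,\qquad \mathbb E\,\#\{t:nr_t^k>Mu\}\le2e^{-u}\,\mathbb En_T\quad\text{for all }u>0.\tag{1}$$

Since $n_C$ is of order $n$, the second inequality is the exponential tail condition of Meng et al. (2025, Assumption 4), applied to a typical treated unit and with its scale $M$ made explicit. Matching to the $M$ nearest controls satisfies it with scale $CM$.

The class $\mathcal W(1,1,M)$ is ordinary matching with convex weights. The class $\mathcal W(2,1,M)$ describes local synthetic controls (Che, Meng and Miratrix, 2024) that fit all but a vanishing fraction of treated units exactly. Taking $\Lambda>1$ permits negative weights, as in local polynomial matching (Holzmann and Meister, 2024).

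Constants $c,C>0$ depend only on $k,p,\eta$ and, where it appears, $\Lambda$. The meaning of "large $n$" may also depend on $M$ and on the distribution.

## 3 The Efficiency Problem

Section 3.1 separates the bias, and Section 3.2 reduces the remaining variance to a single design quantity. Section 3.3 bounds that quantity for standard procedures, and Section 3.4 bounds it for all procedures.

### 3.1 The Bias Term

As in Abadie and Imbens (2006), write $\hat\tau-\tau=B_n+E_n+P_n$, where

$$B_n=\frac1{n_T}\sum_t\Big(f_0(X_t)-\sum_jw_{jt}f_0(X_j)\Big),\qquad P_n=\frac1{n_T}\sum_t\tau(X_t)-\tau,$$

and $E_n$ collects the outcome errors.

Suppose $f_0$ has bounded derivatives of order $p$, and all treated units are balanced with probability tending to one. Then Taylor's theorem and (1) give $B_n=O_p((M/n)^{p/k})$. This is negligible when $k<2p$.

Otherwise one subtracts the same expression with an estimate $\hat f_0$ in place of $f_0$ (Abadie and Imbens, 2011). The remainder is $o_p(n^{-1/2})$ whenever $\|\nabla^p(\hat f_0-f_0)\|_\infty=o_p(n^{p/k-1/2})$. Following Meng et al., we study the variance of $\hat\tau-B_n$.

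### 3.2 Decomposition of the Variance

Define

$$V=\frac1{n_T}\sum_t\sigma_1^2(X_t)+\frac1{n_T}\sum_jw_j^2\sigma_0^2(X_j)+\operatorname{Var}(\tau(X)\mid Z=1).$$

Given $n_T\geq 1$, this has the same mean as $n_T(\hat\tau-B_n-\tau)^2$. On this scale, the bound of Hahn (1998) with unknown propensity score is

$$V_{\rm eff}=\mathbb E\big[\sigma_1^2(X)+\omega(X)\sigma_0^2(X)+(\tau(X)-\tau)^2\mid Z=1\big].$$

The gap between the two is governed by the *excess*

$$\Delta_n=\frac1n\,\mathbb E\sum_{j\in\mathcal C}\big(w_j-\omega(X_j)\big)^2.$$

**Lemma 1 (Moments of reuse).** *For every procedure in $\mathcal W(p,\Lambda,M)$ and large $n$, $\mathbb E\sum_jw_j^4\le CM^4n$.*

**Proposition 1 (Excess variance).** *For every procedure in $\mathcal W(p,\Lambda,M)$,*

$$V=V_{\rm eff}+\frac1{n_T}\sum_j\sigma_0^2(X_j)\big(w_j-\omega(X_j)\big)^2+o_p(1),\tag{2}$$

$$\frac1n\,\mathbb E\sum_jw_j^2=\mathbb E[e(X)\omega(X)]+\Delta_n+o(1).\tag{3}$$

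*Moreover, $V\to V_{\rm eff}$ in probability if and only if $\Delta_n\to0$. In that case $\sqrt{n_T}(\hat\tau-B_n-\tau)\to N(0,V_{\rm eff})$ in distribution.*

*Proof:* See Appendix A for both statements.

We call a procedure *efficient* if $\Delta_n\to0$. By (3), minimizing the excess is asymptotically the same as maximizing the ESS.

### 3.3 Procedures That Match One Unit at a Time

Call a procedure *separable* if, given the treatments and the control covariates, the vector $(w_{jt})_j$ is a function of $X_t$ alone, the same for every $t$. Nearest-neighbor, radius, kernel and local synthetic control matching are all separable.

**Proposition 2 (Separable procedures).** *Every separable procedure in $\mathcal W(p,\Lambda,M)$ has $\liminf_n\Delta_n\ge c/M$.*

*Proof:* See Appendix A.

### 3.4 The Lower Bound

Treated units can do better by avoiding controls that others have already used. In low dimension there is a limit to how well this works.

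**Theorem 1 (Cost of close matching).** *Let $k\le2p$. Every procedure in $\mathcal W(p,\Lambda,M)$ satisfies*

$$\liminf_{n\to\infty}\Delta_n\ \ge\ \begin{cases}c\,M^{-2p/(2p-k)},&k<2p,\\ e^{-CM},&k=2p.\end{cases}$$

*Proof:* See Appendix B.

The case $p=1$ explains the mechanism. In a cube holding $L^k$ units, the random surplus of treated units has size $L^{k/2}$. Close matches can carry only about $L^{k-1}$ units of weight across its boundary. For $k=1$, the surplus of a large cube must therefore be absorbed by its own controls. For $k=2$, the same happens once enough scales have accumulated.

## 4 The Matching Procedure

We now attain these rates and show that the loss disappears for $k>2p$. The procedure divides the covariate space into large blocks and tries to give all controls in a block the same total weight. It does so by passing weight between small adjacent cells. Sections 4.1 and 4.2 define the procedure, Section 4.3 analyzes it, and Section 4.4 compares it with earlier work.

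### 4.1 Cubes and Fluxes

Multiply the covariates by $N=n^{1/k}$, so that they lie in $D=[0,N]^k$. Let $\mu$ and $\nu$ be the counting measures of the treated and control covariates. Their mean densities $\lambda_1$ and $\lambda_0$ lie in $[\eta^2,1/\eta]$ and satisfy $\lambda_1=\omega\lambda_0$.

All cubes below are dyadic subcubes of $D$. A cube $Q$ has side $\ell(Q)$ and volume $|Q|$, and a *dyadic length* is a number $N2^i$ with $i\in\mathbb Z$. For $q\in\mathcal P$ and a linear functional $\theta$ on $\mathcal P$, put

$$\|q\|_Q=\sup_Q|q|,\qquad\|\theta\|_Q^*=\sup\{|\theta(q)|:\|q\|_Q\le1\}.$$

Measures act on functions by integration. Scaling and the equivalence of norms on $\mathcal P$ give

$$\int_Qq^2\,dy\ge c|Q|\,\|q\|_Q^2,\qquad|q(y)|\le C\Big(1+\frac{\operatorname{dist}(y,Q)}{\ell(Q)}\Big)^{p-1}\|q\|_Q.\tag{4}$$

**Definition 2 (Regular cube).** A cube $Q$ is *regular* if

$$\tfrac{\eta^2}2|Q|\le\mu(Q)\le\tfrac2\eta|Q|,\qquad\nu(Q)\le\tfrac2\eta|Q|,\qquad\int_Qq^2\,d\nu\ge\tfrac{\eta^2}2\int_Qq^2\,dy\quad(q\in\mathcal P).$$

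For regular $Q$, let $R_Q\theta\in\mathcal P$ be the unique polynomial such that

$$\sum_{j\in\mathcal C:\,X_j\in Q}(R_Q\theta)(X_j)\,q(X_j)=\theta(q)\qquad(q\in\mathcal P).$$

Thus $R_Q$ turns prescribed moments into control weights, and $R_Q(\nu|_Q)=1$. Taking $q=R_Q\theta$ and using (4) gives

$$\|R_Q\theta\|_Q\le C\|\theta\|_Q^*/|Q|,\qquad\sum_{j\in\mathcal C:\,X_j\in Q}|(R_Q\theta)(X_j)|\le C\|\theta\|_Q^*.\tag{5}$$

Fix dyadic lengths $1\le\ell_0\le L\le\log n$. A cube of side $L$ is a *block*. For a regular block $A$, set

$$\hat\omega_A=\mu(A)/\nu(A),\qquad\beta_A=(\mu-\hat\omega_A\nu)|_A.$$

Let $h_A\in\mathcal P$ be the polynomial with $\int_Ah_Aq\,dy=\beta_A(q)$ for all $q\in\mathcal P$. The signed measure $\zeta_A=\beta_A-h_A\,dy$ on $A$ then annihilates $\mathcal P$. It is the imbalance that we move between cells. When $p=1$, $h_A=0$.

Let $F$ be a face of a subcube of $A$, with a chosen normal direction. For $y\in A$, draw the segment from $y$ to a uniform random point of $A$. Let $\psi_F(y)$ be the expected signed number of times that this segment crosses $F$. The *flux* through $F$ is the functional

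$$\Phi_F(q)=\int_Aq\,\psi_F\,d\zeta_A.$$

Faces on the boundary of $A$ carry no flux.

Suppose that outward-oriented faces tile the boundary of a cube $S\subseteq A$. The net number of exits of a segment from $S$ is determined by its endpoints, so $\sum_F\psi_F(y)=1_S(y)-|S|/|A|$ for every $y$ off the dyadic hyperplanes. Since $\zeta_A$ annihilates $\mathcal P$, we obtain the conservation law

$$\sum_F\Phi_F=\zeta_A|_S\quad\text{on }\mathcal P.\tag{6}$$

### 4.2 Proposed Weights

Put $\varepsilon=\eta^2/(4k)$. A cube of side at least $L$ *passes* if it is regular. A smaller cube $Q$ in a regular block passes if it is regular and $\|\Phi_F\|_Q^*\le\varepsilon|Q|$ for each of its $2k$ faces.

If $D$ is not regular, use single nearest-neighbor matching, with zero weights if there are no controls. Otherwise start from $D$, and split a cube into its $2^k$ children whenever its side exceeds $\ell_0$ and all its children pass. The cubes that remain unsplit are the *cells*. Every cell passes.

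Two adjacent cells in the same block meet in an *interface* $F$, which is a face of the smaller cell. Orient it so that $\Phi_F(1)\ge0$, and write $F:S\to S'$. Cells of side at least $L$ have no interfaces. For a treated unit $t$ in a cell $S$, define

$$w_{jt}=\begin{cases}\Big(R_S\Big[\delta_{X_t}-\dfrac1{\mu(S)}\displaystyle\sum_{F\text{ out of }S}\Phi_F\Big]\Big)(X_j),&X_j\in S,\\[3mm] \dfrac1{\mu(S)}\,(R_{S'}\Phi_F)(X_j),&X_j\in S'\text{ and }F:S\to S',\\[3mm]0,&\text{otherwise.}\end{cases}\tag{7}$$

For $p=1$, this says that the treated units in $S$ send total weight $\Phi_F(1)$ to the controls across each outgoing interface. They spread the rest evenly over their own cell.

### 4.3 Radius and Excess of the Proposed Weights

The first lemma is deterministic.

**Lemma 2 (Balance and total weights).** *Suppose $D$ is regular. The weights (7) balance every treated unit, and $\sum_j|w_{jt}|\le\Lambda_p$ for a constant $\Lambda_p$ depending on $k,p,\eta$. If $p=1$, they are nonnegative, so $\Lambda_1=1$. If control $j$ lies in a cell contained in a block $A$, then*

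$$|w_j-\hat\omega_A|\le C\|h_A\|_A.\tag{8}$$

*If it lies in a cell larger than a block, then $|w_j|\le C$.*

*Proof:* See Appendix C.

The second lemma shows that the cells are small. The dimension enters through the function

$$\Gamma(s)=\begin{cases}s^{2p-k},&k<2p,\\1+\log s,&k=2p,\\1,&k>2p,\end{cases}\qquad s\ge1.$$

**Lemma 3 (Radius and excess).** *Suppose $\gamma:=\Gamma(L/\ell_0)\le\ell_0^k$. For large $n$ and every dyadic length $\ell\ge2\ell_0$, the rescaled radii and the excess satisfy*

$$\mathbb E\,\#\{t:r_t>\sqrt k\,\ell\}\le Cn\exp(-c\,\ell^k/\gamma),\qquad\Delta_n\le CL^{-k}.\tag{9}$$

*The procedure belongs to $\mathcal W(p,\Lambda_p,C_0\ell_0^k)$ for a constant $C_0\ge1$.*

*Proof:* See Appendix D.

When $k>2p$, the constraint on $\gamma$ does not restrict $L$. The blocks can then grow while the cells stay the same size.

**Theorem 2 (Attainment).** *There is a constant $M_0$ such that, for every $M\ge M_0$, some procedure in $\mathcal W(p,\Lambda_p,M)$ satisfies, for large $n$,*

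$$\Delta_n\ \le\ \begin{cases}C\,M^{-2p/(2p-k)},&k<2p,\\ Ce^{-cM},&k=2p,\\ C(\log n)^{-k},&k>2p.\end{cases}$$

*It depends on the distribution only through $\eta$, and it balances all treated units with probability tending to one. It has at most $n_C+(1+\dim\mathcal P)\,n_T$ nonzero weights, and at most $n$ when $p=1$.*

*Proof.* Put $M_0=2^kC_0$. Let $\ell_0$ be the largest dyadic length with $C_0\ell_0^k\le M$, so that $\ell_0\ge1$. Let $L$ be the largest dyadic length in $[\ell_0,\log n]$ with $\Gamma(L/\ell_0)\le\ell_0^k$. For large $n$, in the three respective cases,

$$2L\ge\ell_0^{2p/(2p-k)},\qquad2L\ge\ell_0\exp(\ell_0^k-1),\qquad2L\ge\log n.$$

Lemma 3 gives the rates. Lemma 2 and inequality (15) in Appendix D, applied to $D$, give the statement about balance.

It remains to make the weights sparse. Consider arrays that vanish wherever (7) does and have the same weak signs. Require them also to have the same totals $w_j$, the same moments $\sum_jw_{jt}q(X_j)$, and the same sums $\sum_j|w_{jt}|$. These arrays form a nonempty polytope, defined by sign constraints and $n_C+(1+\dim\mathcal P)n_T$ linear equations. A vertex has at most that many nonzero entries. For $p=1$ the last $n_T$ equations are redundant, which leaves $n$. Replacing (7) by the lexicographically first vertex preserves the excess and cannot increase any radius. ∎

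Theorems 1 and 2 together answer the question of the introduction.

**Corollary 1 (The dimension threshold).** *An efficient matching procedure with nonnegative weights that satisfies the exponential tail condition exists if and only if $k\ge3$. More generally, an efficient procedure exists in some class $\mathcal W(p,\Lambda,M)$ if and only if $k>2p$.*

Section 3.1 showed that local balance makes the bias negligible when $k<2p$. In those same dimensions, it rules out efficiency at any fixed $M$.

For $p=1$, (8) says that $w_j=\hat\omega_A$ throughout any block that is a union of cells. When $k\ge3$, (15) and a union bound show that all blocks have this property with probability tending to one. The point estimate is then the subclassification estimator on blocks of about $(\log n)^k$ units. The theorem shows that this coarse-looking estimator can be written with matches at the nearest-neighbor scale.

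### 4.4 Comparison with Earlier Work

Kallus (2020) and Armstrong and Kolesár (2021) optimize the finite-sample trade-off between worst-case bias and variance over linear weights. Under a Lipschitz condition, their solutions are also coordinated matchings. Our question fixes the matching radius and asks for the limiting distance from the efficiency bound.

Hui and Chan (2026) have an aim close to ours. They reduce variance at fixed $M$ by rematching unused controls, and prove a gain for a scalar covariate, without attaining the bound or determining the best possible gain. Jin (2026) finds a dimension threshold for optimal pair matching, but it concerns the bias. To our knowledge, neither an efficient procedure at the nearest-neighbor scale nor a lower bound over all such procedures was previously available.

The closest probabilistic result is due to Holroyd et al. (2009), who build on Talagrand (1994). They show that two independent Poisson processes of equal intensity admit an invariant perfect matching with tail $\exp(-cu^k)$ when $k\ge3$, and that no such matching exists when $k\le2$. This is essentially the first sentence of Corollary 1 in the special case $e\equiv1/2$. Markó and Timár (2016) obtain the same tail for allocations through a dyadic scheme.

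Several of our tools have earlier sources:

- The multiscale test function of Appendix B follows the idea of Ajtai et al. (1984).
- The passage from vector fields to short-range transport appears in Sodin and Tsirelson (2010).
- The straight-segment field is Bogovskii's (1979) solution of the divergence equation.

What we add is the treatment of unknown, varying odds, the rates at which a relaxed marginal trades against the radius, and the transport of polynomial moments that yields the threshold $2p$.

## 5 Extending the Result to Nearest-Neighbor Sets

An analyst may prefer to keep the usual matched sets. Take $p=1$, and allow each treated unit to use only its $M$ nearest controls. Among nonnegative weights with $\sum_jw_{jt}=1$, minimize $\sum_jw_j^2$. This convex quadratic program maximizes the ESS and has no further tuning parameter.

**Theorem 3 (Reweighted nearest neighbors).** *For every integer $M\ge2$, these weights satisfy*

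$$\limsup_{n\to\infty}\Delta_n\ \le\ \begin{cases}CM^{-2}\log M,&k=1,\\ Ce^{-c\sqrt M},&k=2,\\ Ce^{-cM},&k\ge3.\end{cases}$$

*Any weights supported on the $M$ nearest controls have $\liminf_n\Delta_n\ge e^{-CM}$.*

*Proof:* See Appendix E.

The rate is thus sharp for $k\ge3$, up to the constant in the exponent. By Theorem 1, it is sharp up to the logarithm for $k=1$. We do not claim sharpness for $k=2$. Equal weights on the same sets lose at least $c/M$, by Proposition 2.

## 6 Conclusion

The $1/M$ efficiency loss of matching comes from weighting the treated units separately. Closeness of the matches forces a much smaller loss in one and two dimensions, and none in higher dimensions. Requiring local balance of degree $p-1$ moves the threshold to $2p$.

Our results are asymptotic, the constants have not been optimized, and we report no simulations. For $p\ge2$, the construction uses bounded negative weights. Whether exactly fitting synthetic controls with nonnegative weights can be efficient when $k\ge5$ remains open.

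# Appendix

## A Proofs of Lemma 1 and Propositions 1 and 2

In Appendices A and B, distances are measured in units of $(M/n)^{1/k}$. The sample then has mean density at most $M/\eta$.

For $m\ge1$, let $\mathcal T_m=\{t:m-1<r_t\le m\}$, and place units with $r_t=0$ in $\mathcal T_1$. By (1),

$$\mathbb E|\mathcal T_m|\le2ne^{-(m-1)^k}.\tag{10}$$

Let $N_i(s)$ be the number of sample points within distance $s$ of $X_i$. Binomial moment bounds give $\mathbb EN_i(s)^8\le C(Ms^k)^8$ for $s\ge1$.

Finally, put $\xi_i=Z_i-(1-Z_i)\omega(X_i)$. These variables are bounded, with $\mathbb E[\xi_i\mid X_i]=0$ and $\mathbb E[\xi_i^2\mid X_i]=\omega(X_i)\ge\eta$. Every function $h$, random or not, satisfies

$$\sum_i\xi_ih(X_i)=\sum_t\Big(h(X_t)-\sum_jw_{jt}h(X_j)\Big)+\sum_j\big(w_j-\omega(X_j)\big)h(X_j).\tag{11}$$

**Proof of Lemma 1.** Let $a_{jm}$ count the units of $\mathcal T_m$ within distance $m$ of $X_j$. Then $|w_j|\le\Lambda\sum_ma_{jm}$.

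If $t$ is counted in $a_{jm}$, then $a_{jm}\le N_t(2m)$. Also, $t$ is counted for at most $N_t(2m)$ controls. Hence, by Cauchy–Schwarz and (10),

$$\mathbb E\sum_ja_{jm}^4\le\mathbb E\sum_{t\in\mathcal T_m}N_t(2m)^4\le Cn(Mm^k)^4e^{-(m-1)^k/2}.$$

The fourth roots of these bounds are summable in $m$. Minkowski's inequality completes the proof. ∎

**Proof of Proposition 1.** Apply (11) to a fixed continuous function $h$ on the original cube. The left side is $O(\sqrt n)$ in $L^1$.

The first sum on the right is $o(n)$ in $L^1$. Indeed, its terms are bounded, and all but $o(n)$ treated units, in expectation, have weights summing to one and radii below any fixed positive distance in the original units. Uniform continuity of $h$ then applies. Therefore

$$\frac1n\sum_j\big(w_j-\omega(X_j)\big)h(X_j)\to0\quad\text{in }L^1.$$

Expand $w_j^2=\omega^2+(w_j-\omega)^2+2\omega(w_j-\omega)$, with $\omega$ evaluated at $X_j$, and note that $(1-e)\omega^2=e\omega$. Taking $h=\omega$ gives (3). Taking $h=\omega\sigma_0^2$ and using the law of large numbers gives (2).

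By Lemma 1, $n^{-1}\sum_j(w_j-\omega(X_j))^2$ is bounded in $L^2$. It therefore tends to zero in probability exactly when $\Delta_n\to0$. Since $\sigma_0^2$ is bounded above and away from zero, the stated equivalence follows from (2).

In the efficient case, the conditional variance of $\sqrt{n_T}E_n$ given the design converges in probability to a constant. Lemma 1 gives $n^{-1}\sum_j|w_j|^{2+\delta}=O_p(1)$, so Lyapunov's theorem applies conditionally on the design. The term $\sqrt{n_T}P_n$ is a function of the design and obeys the ordinary central limit theorem. The two terms thus converge jointly to independent normal variables, whose variances sum to $V_{\rm eff}$. ∎

**Proof of Proposition 2.** Let $\mathcal G$ be generated by the treatments and the control covariates. Given $\mathcal G$, the terms of $w_j=\sum_tw_{jt}$ are independent and identically distributed. So, when $n_T\ge1$,

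$$\mathbb E[(w_j-\omega(X_j))^2\mid\mathcal G]\ge\operatorname{Var}(w_j\mid\mathcal G)\ge\sum_t\mathbb E[w_{jt}^2\mid\mathcal G]-\frac1{n_T}\mathbb E[w_j^2\mid\mathcal G].$$

Sum over $j$ and take expectations. The last term contributes $O(1)$. This follows from Lemma 1 when $n_T\ge\eta n/2$, and the opposite event has exponentially small probability.

A balanced unit has $\sum_jw_{jt}^2\ge1/|\mathcal C_t|$. By (1), the expected number of treated units with $r_t>3$ is at most $\mathbb En_T/4$. By Markov's inequality, the same is true of those with $N_t(3)>CM$, if $C$ is large. So in expectation at least $cn$ treated units are balanced and have $|\mathcal C_t|\le CM$. This gives $n\Delta_n\ge cn/M-O(1)$. ∎

## B Proof of Theorem 1

Let $K$ be a fixed smooth, compactly supported function on $\mathbb R^k$ with $K(0)>0$. We apply (11) to the random function

$$\phi(x)=\sum_i\xi_iK(x-X_i).$$

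Off-diagonal terms have mean zero, so the left side of (11) has expectation at least $\eta nK(0)$. We bound the two sums on the right.

**Step 1: Derivatives of $\phi$.** For an integer $s\ge0$, put $\|K\|_{(s)}^2=\sum_{s\le|\alpha|\le s+k}\|\partial^\alpha K\|_2^2$. Fix an index $i$ and condition on $(X_i,Z_i)$. For every $x$ and $\alpha$,

$$\mathbb E\Big(\sum_{i'\ne i}\xi_{i'}\,\partial^\alpha K(x-X_{i'})\Big)^2\le CM\|\partial^\alpha K\|_2^2.\tag{12}$$

On a unit cube, Sobolev's inequality gives $\sup|h|^2\le C\sum_{|\alpha|\le k}\int|\partial^\alpha h|^2$. Apply it to the derivatives of order $s$, both of the sum in (12) and of the single term with index $i$. A ball of radius $m\geq1$ is covered by $Cm^k$ unit cubes, so

$$\mathbb E\sup_{\|x-X_i\|\le m}|\nabla^s\phi(x)|^2\le Cm^kM\|K\|_{(s)}^2.\tag{13}$$

**Step 2: The first sum.** Let $t\in\mathcal T_m$ be balanced. Subtracting the Taylor polynomial of $\phi$ of degree $p-1$ at $X_t$ gives

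$$\Big|\phi(X_t)-\sum_jw_{jt}\phi(X_j)\Big|\le Cm^p\sup_{\|x-X_t\|\le m}|\nabla^p\phi(x)|.$$

By Cauchy–Schwarz, (10) and (13), the balanced units contribute in expectation at most

$$Cn\sqrt M\,\|K\|_{(p)}\sum_mm^{p+k/2}e^{-(m-1)^k/2}\le Cn\sqrt M\,\|K\|_{(p)}.$$

For an unbalanced $t\in\mathcal T_m$, bound the term by $(1+\Lambda)\sup_{\|x-X_t\|\le m}|\phi(x)|$. The expected number of such units is both $o(n)$ and at most the bound in (10). Cauchy–Schwarz, (13) with $s=0$, and dominated convergence in $m$ show that they contribute $o(n)$.

**Step 3: The second sum.** By (12), $\mathbb E\phi(X_i)^2\le C(M\|K\|_2^2+K(0)^2)$. Cauchy–Schwarz bounds the expectation of the second sum by $Cn\Delta_n^{1/2}(\sqrt M\|K\|_2+K(0))$. Writing $\Delta=\liminf_n\Delta_n$, we conclude that

$$\eta K(0)\le C\sqrt M\,\|K\|_{(p)}+C\Delta^{1/2}\big(\sqrt M\,\|K\|_2+K(0)\big).\tag{14}$$

**Step 4: Choice of $K$.** Fix a smooth function $\chi$ that equals one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$.

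If $k<2p$, take $K(x)=\chi(x/T)$ with $T\ge1$. Then

$$K(0)=1,\qquad\|K\|_{(p)}\le CT^{k/2-p},\qquad\|K\|_2\le CT^{k/2}.$$

Choose $T^{2p-k}=C'M$, with $C'$ so large that the first term on the right of (14) is at most $\eta/2$. This gives $\Delta\ge c/(MT^k)\ge cM^{-2p/(2p-k)}$.

If $k=2p$, take $K(x)=\sum_{i=0}^{J-1}\chi(x/2^i)$. The derivatives of different summands are supported on non-overlapping annuli, and each summand has $\|\cdot\|_{(p)}\le C$. Hence

$$K(0)=J,\qquad\|K\|_{(p)}\le C\sqrt J,\qquad\|K\|_2\le C2^{Jk/2}.$$

Choose $J=\lceil C'M\rceil$, with $C'$ so large that the first term is at most $\eta J/2$. This gives $\Delta\ge c\,2^{-Jk}/M\ge e^{-CM}$. ∎

## C Proof of Lemma 2

By the definition of $R_Q$, the weights (7) satisfy

$$\sum_jw_{jt}q(X_j)=q(X_t)-\frac1{\mu(S)}\sum_{F\text{ out of }S}\Phi_F(q)+\frac1{\mu(S)}\sum_{F\text{ out of }S}\Phi_F(q)=q(X_t).$$

So every treated unit is balanced.

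Let $F$ be an interface with side $\ell(F)$, and let $Q$ be the smaller of its two cells. Since $Q$ passes, $\|\Phi_F\|_Q^*\le\varepsilon\ell(F)^k$. If $Q'$ is the other cell, then (4) gives $\|q\|_Q\le C\|q\|_{Q'}$. Thus $\|\Phi_F\|_{Q'}^*\le C\varepsilon\ell(F)^k$.

The interfaces of a cell $S$ do not overlap and have sides at most $\ell(S)$. Therefore

$$\sum_{F\subset\partial S}\ell(F)^k\le\ell(S)\cdot2k\,\ell(S)^{k-1}=2k|S|.$$

Combining this with (5), $\|\delta_{X_t}\|_S^*\le1$ and $\mu(S)\ge\eta^2|S|/2$ gives $\sum_j|w_{jt}|\le C$.

When $p=1$, we have $R_S\theta=\theta(1)/\nu(S)$. The total outflow from $S$ is at most $2k\varepsilon|S|=\eta^2|S|/2\le\mu(S)$. All the weights are then nonnegative.

Now let control $j$ lie in a cell $S$ contained in a block $A$. Sum (7) over all treated units and use (6):

$$w_j=\Big(R_S\Big[\mu|_S-\sum_{F\text{ out of }S}\Phi_F+\sum_{F\text{ into }S}\Phi_F\Big]\Big)(X_j)=\big(R_S[\mu|_S-\zeta_A|_S]\big)(X_j).$$

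We have $\mu|_S-\zeta_A|_S=\hat\omega_A\nu|_S+h_A\,dy|_S$. The first term is represented by the constant $\hat\omega_A$. The second has $\|\cdot\|_S^*$ at most $|S|\,\|h_A\|_A$, so (5) gives (8).

If $S$ is larger than a block, then $w_j=(R_S\mu|_S)(X_j)$, which is bounded by (5). ∎

## D Proof of Lemma 3

We use the rescaling of Section 4.1. For a bounded function $H$, both $\mu(H)$ and $\nu(H)$ have variance at most $C\|H\|_2^2$. By Bernstein's inequality, each deviates from its mean by more than $s$ with probability at most

$$2\exp\Big(-\frac{cs^2}{\|H\|_2^2+s\|H\|_\infty}\Big).$$

Apply this to $1_Q$, and to products of pairs of elements of a basis of $\mathcal P$ that is orthonormal for the uniform law on $Q$. We obtain

$$\Pr(Q\text{ is not regular})\le Ce^{-c|Q|}.\tag{15}$$

Let $\kappa$ be the largest oscillation of $\omega$ on a block, and let $x_A$ be the center of block $A$. Since $L\le\log n$ and $\omega$ is Hölder continuous, $\kappa L^{k+p}\to0$.

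We will twice use the following observation. If $H$ is supported on $A$ and $\int H\lambda_0=0$, then

$$\mathbb E\nu(H)=0,\qquad|\mathbb E\mu(H)|=\Big|\int H\,(\omega-\omega(x_A))\,\lambda_0\Big|\le C\kappa L^k\|H\|_\infty.\tag{16}$$

On a regular block $\hat\omega_A\le C$, so $|\beta_A(H)|\le|\mu(H)|+C|\nu(H)|$.

**Step 1: The size of a flux.** Let $Q\subset A$ have side $\ell\in[\ell_0,L)$, and let $F$ be one of its faces. Write $d=\operatorname{dist}(y,F)$. A segment from $y$ can cross $F$ only if its other endpoint lies in the cone from $y$ through $F$. That cone has solid angle at most $C(1+d/\ell)^{1-k}$, and $A$ has diameter $\sqrt kL$. Hence

$$|\psi_F(y)|\le C(1+d/\ell)^{1-k}.$$

For $k=1$, this is just the bound $|\psi_F|\le1$.

Let $\|q\|_Q\le1$, and put $G=q\psi_F$ on $A$. By (4), $|G(y)|\le C(1+d/\ell)^{p-k}$. Summing over dyadic shells around $F$ gives

$$\|G\|_2^2\le C\ell^k\sum_{1\le2^i\le L/\ell}2^{i(2p-k)}\le C\ell^k\gamma,\qquad\|G\|_\infty\le C(L/\ell)^{\max(p-k,0)}\le C\gamma.\tag{17}$$

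Let $\Pi$ be the orthogonal projection of $L^2(A)$ onto $\mathcal P$. Set $H=G-\Pi G-a$ on $A$, with the constant $a$ chosen so that $\int_AH\lambda_0=0$. By (4) and the bounds on $\lambda_0$, both norms of $H$ are at most constant multiples of those of $G$. The function $H$ is not random.

The measure $\zeta_A$ annihilates $\mathcal P$, the function $G-\Pi G$ is orthogonal to $h_A$, and $\beta_A(1)=0$. Therefore

$$\Phi_F(q)=\zeta_A(G-\Pi G)=\beta_A(G-\Pi G)=\beta_A(H).$$

By (16) and (17), $|\mathbb E\mu(H)|\le C\kappa L^{k+p}$, which tends to zero uniformly in $Q$. Apply Bernstein's inequality to $\mu(H)$ and $\nu(H)$, with $s$ a small multiple of $\varepsilon\ell^k$. It suffices to do so for the finitely many monomials rescaled to $Q$, since these control $\|\cdot\|_Q^*$ up to a constant. Together with (15), this gives, for large $n$,

$$\Pr(A\text{ is regular and }Q\text{ does not pass})\le C\exp(-c|Q|/\gamma).\tag{18}$$

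For cubes of side at least $L$, the same bound on the probability of not passing follows from (15).

**Step 2: The radius.** Let $Q$ have side $\ell\ge2\ell_0$. If $Q$ is contained in a cell, then $Q$ or one of its ancestors is a cell and has a child that does not pass. If that child is smaller than a block, its block has passed and is regular. Sum (15) and (18) over the possible sides of the cell. Since $\ell_0^k\ge\gamma$,

$$\Pr(Q\text{ is contained in a cell})\le C\sum_{i\ge0}\exp(-c\,2^{ik}\ell^k/\gamma)\le C\exp(-c\ell^k/\gamma).$$

Suppose that none of the at most $3^k$ cubes of side $\ell$ touching $Q$, including $Q$ itself, is contained in a cell. Then every cell in $Q$ has side at most $\ell/2$, and so does each of its neighbors. Treated units in $Q$ therefore have $r_t\le\sqrt k\,\ell$.

There are $n/\ell^k$ cubes of side $\ell$, and $\mathbb E\mu(Q)^2\le C\ell^{2k}$. Cauchy–Schwarz now gives the first inequality of (9). The event that $D$ is irregular adds at most $Cne^{-cn}$, which is absorbed because $\ell^k\le n$. For $\ell>N$, the count in (9) is zero.

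Since $\gamma\le\ell_0^k$ and $\mathbb En_T\ge\eta n$, it follows that for every $s>0$,

$$\mathbb E\,\#\{t:r_t>s\}\le\min\big\{1,Ce^{-cs^k/\ell_0^k}\big\}\,\mathbb En_T\le2\exp\Big(-\frac{s^k}{C_0\ell_0^k}\Big)\,\mathbb En_T.$$

This is the tail condition in (1) with scale $C_0\ell_0^k$. The other requirements of Definition 1 follow from Lemma 2 and (15).

**Step 3: The excess.** On a regular block,

$$|\hat\omega_A-\omega(x_A)|\le\frac C{|A|}\,|\mu(A)-\omega(x_A)\nu(A)|,\qquad\|h_A\|_A\le\frac C{|A|}\,\|\beta_A\|_A^*,$$

where the second bound follows from (4).

The variable $\mu(A)-\omega(x_A)\nu(A)$ has variance at most $C|A|$ and mean of absolute value at most $C\kappa|A|$. For a monomial $q$ rescaled to $A$, write $\beta_A(q)=\beta_A(q-a)$ with $\int_A(q-a)\lambda_0=0$, and apply (16). Together these give, for large $n$,

$$\mathbb E\Big[1\{A\text{ regular}\}\big(|\hat\omega_A-\omega(x_A)|^2+\|h_A\|_A^2\big)\Big]\le C(L^{-k}+\kappa^2)\le CL^{-k}.$$

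A regular block contains at most $C|A|$ controls. By (8), the controls in cells contained in blocks therefore contribute at most $CL^{-k}$ to $\Delta_n$.

A point lies in a larger cell only if one of the cubes of side greater than $L$ that contain it has an irregular child. By (15), this has probability at most $Ce^{-cL^k}$. Such cells are regular and have bounded total weights, so they contribute at most $Ce^{-cL^k}\le CL^{-k}$.

Finally, the event that $D$ is irregular contributes at most $Cne^{-cn}$. This proves the second inequality of (9). ∎

## E Proof of Theorem 3

We again use the rescaling of Section 4.1. A ball of radius $s\le\sqrt kN$ centered in $D$ contains at least $cs^k$ controls on average. A Chernoff bound then shows that convex weights on the $M$ nearest controls belong to $\mathcal W(1,1,CM)$.

**Upper bound.** By (3), it suffices to exhibit one feasible set of weights with the stated excess. By Lemma 1, we may assume that $M$ is large.

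Choose a dyadic length $\ell_0$ with $2^{-k}aM<\ell_0^k\le aM$. Here $a$ is a constant so small that any ball of radius $2\sqrt k\,\ell_0$ contains at most $M/4$ controls on average. Put

$$\gamma_*=\begin{cases}bM/\log M,&k=1,\\ \sqrt M,&k=2,\\1,&k\ge3,\end{cases}$$

where $b$ is a small constant. Let $L$ be the largest dyadic length in $[\ell_0,\log n]$ with $\Gamma(L/\ell_0)\le\gamma_*$. For large $M$ we have $1\le\gamma_*\le\ell_0^k$, so Lemma 3 applies to the weights (7) with $p=1$.

Call a treated unit *bad* if $r_t>2\sqrt k\,\ell_0$, or if the ball of that radius around it contains more than $M$ controls. All other treated units use only controls among their $M$ nearest. By (9) and a Chernoff bound, the expected number of bad units is at most $Cne^{-cM/\gamma_*}$.

Rematch each bad unit to its nearest control. The resulting weights are feasible. If $v_j$ is the change in $w_j$, then

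$$\mathbb E\sum_j|v_j|\le Cne^{-cM/\gamma_*},\qquad\mathbb E\sum_jv_j^4\le CM^4n.$$

The second bound is Lemma 1, applied before and after the change. Hölder's inequality gives $\mathbb E\sum_jv_j^2\le(\mathbb E\sum_j|v_j|)^{2/3}(\mathbb E\sum_jv_j^4)^{1/3}$. The feasible weights therefore have

$$\Delta_n\le CL^{-k}+CM^{4/3}e^{-cM/\gamma_*}.$$

For large $n$, we have $L\ge cM^2/\log M$ if $k=1$, $L\ge ce^{\sqrt M}$ if $k=2$, and $L\ge\frac12\log n$ if $k\ge3$. With $b$ small enough, the three stated rates follow.

**Lower bound.** Cover $\mathbb R^k$ by finitely many cones with nonempty interiors, such that any two directions in one cone form an angle below $\pi/3$. Put $s=(C'M)^{1/k}$, and consider a control $j$ at distance at least $s$ from the boundary of $D$.

Suppose the ball of radius $s$ around $X_j$ contains no treated unit, and contains at least $M$ other controls in each cone translated to $X_j$. Every treated unit is then strictly closer to the $M$ controls in its own cone than to $X_j$. Hence $w_j=0$.

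The first event has probability at least $e^{-CM}$. Given the first, the second has probability at least $1/2$ if $C'$ is large, by a Chernoff bound. Each such control contributes at least $\eta^2$ to $\sum_j(w_j-\omega(X_j))^2$. Hence $\liminf_n\Delta_n\ge e^{-CM}$. ∎
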